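# Blind Sets for Undersampled Sparse Recovery in Arbitrary Low-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider recovering $s$-sparse vectors $S_t\in\mathbb R^n$ from $m$ measurements $M_t=AS_t+\tilde L_t$, where the noise $\tilde L_t$ may be large but stays close to an $r$-dimensional subspace. Guarantees for this problem usually require the subspace to be incoherent with $A$. We ask what can be recovered when the subspace is arbitrary and may be chosen after $A$. If $A$ is Gaussian and $m\ge(1+3\varepsilon)r+C_\varepsilon s\log(en/s)$, then with high probability every subspace has a "blind set" of at most $2(1+\varepsilon)rs$ coordinates. Given the subspace, an exhaustive decoder recovers all other coordinates of every $S_t$ with a time-invariant error bound. No matrix can guarantee a blind set smaller than $\min(2rs,n)$. Partial Fourier matrices behave differently. Whichever frequencies are sampled, some maximally dense background of dimension at most $r\le 2m$ forces every decoder either to give up half of the coordinates or to amplify noise by $\Omega(e^{rs/(58m)})$. Thus the worst-case cost of the background is additive ($r+s$) for Gaussian measurements and multiplicative ($rs$) for Fourier measurements, up to logarithmic factors.**

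## I. Introduction

Lois, Vaswani and Qiu [1] study the measurement model

$$M_t=AS_t+BL_t,$$

in which $S_t$ is sparse and $\tilde L_t:=BL_t$ lies in a low-dimensional subspace. Their motivating applications are functional MRI, where $A=B$ is a partial Fourier matrix, and single-pixel imaging. Their theorem asks that $A$ have a small restricted isometry constant. It also asks that the noise subspace be incoherent with $A$: the coefficient $\kappa$ defined below must be at most $0.22$, and similar bounds must hold for matrices computed by the algorithm.

This paper asks how far the incoherence hypothesis can be weakened. Without it some coordinates must be lost, because the subspace may contain the image of a sparse vector. The issue is whether the loss stays confined. A subspace of dimension $r$ can hold the images of $r$ disjointly supported sparse vectors, which involve order $rs$ coordinates. When $m\ll rs$, the corresponding columns of $A$ may span the whole measurement space, so they cannot simply be projected away. We show that the loss is nevertheless confined for Gaussian matrices, and that it is not confined for partial Fourier matrices.

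### A. Related Work and Contribution

The guarantees for recursive projected compressed sensing in [1]–[3], and for batch low-rank plus compressed sparse recovery in [4], all assume incoherence. Davenport et al. [5] cancel interference that is itself sparse. A subspace of small dimension that is independent of a Gaussian $A$ is automatically incoherent with it. However, the subspaces used by a recursive algorithm are computed from the measurements, so they depend on $A$.

The closest result we know is due to Kelner, Koehler, Meka and Rohatgi [6, Lemma 2.4]. In our terms it treats $A=I$. For sparsity $q$ it finds, in polynomial time, $(7q)^{2q+1}r$ coordinates outside which sparse vectors are stably determined. Their later paper [7] gives a variant based on rescaling, with polynomial dependence on $q$. These results count the small eigenvalues of a Gram matrix. After undersampling and projection there are at least $n-m+r$ zero eigenvalues, and the bounds become trivial for $m\le n/2$. Halder et al. [8] characterize the information recoverable from an arbitrary noiseless system.

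Our contributions are as follows.

1) One Gaussian matrix with $O(r+s\log(en/s))$ rows confines the loss to $O(rs)$ coordinates, for all subspaces simultaneously and with constant noise gain (Theorem 4.1). The leading constants of $r$ in the row count and of $rs$ in the loss can be brought arbitrarily close to optimal (Theorem 4.3).
2) Every partial Fourier matrix needs order $rs$ rows to keep half of the coordinates at constant noise gain (Theorem 4.4). This is tight up to logarithmic factors. In particular, the restricted isometry hypothesis of [1] does not by itself confine the loss.
3) For $A=I$, our argument gives fewer than $2rq$ exceptional coordinates, in place of the $(7q)^{2q+1}r$ of [6]. Our construction is not efficient.

We analyze the sparse recovery step and a batch decoder. We do not analyze the subspace update step of [1].

Several ingredients are classical. The maximal-volume argument goes back to Auerbach's lemma; see also [9]. Bounding a packing by random tests is Dudley's idea [10], which we combine with Warren's theorem [11]. The Dirac comb example is from [12]. The parameter in Definition 2.3 is an analytic relative of lossy rank condensers [13].

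### B. Notation

We write $X'$ for the transpose, $\|X\|_*$ for the nuclear norm, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For an index set $T$, the vector $x_T$ keeps the entries of $x$ in $T$, and the matrix $A_T$ keeps the columns of $A$ in $T$. Distances are Euclidean and logarithms are natural.

**Definition 1.1.** *A basis matrix $Q$ is one with $Q'Q=I$. Following [1], put $\kappa_{s,A}(Q):=\max_{|T|\le s}\|A_T'Q\|_2$.*

**Definition 1.2.** *The restricted isometry constant (RIC) $\delta_q(A)$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $q$-sparse $x$.*

## II. Problem Formulation and Model Assumptions

We observe $M_t=AS_t+\tilde L_t\in\mathbb R^m$ with $A$ known. Each $S_t\in\mathbb R^n$ is $s$-sparse, where $2s\le n$. Its support is $T_t$, and its nonzero entries have magnitude at least $S_{\min}\ge0$. The supports may change arbitrarily or not at all.

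### A. Model on $\tilde L_t$

There is a subspace $W\subseteq\mathbb R^m$ with $\dim W\le r$ and $\operatorname{dist}(\tilde L_t,W)\le\xi$ for all $t$. We assume nothing else. In particular, $W$ may depend on $A$, and the component of $\tilde L_t$ in $W$ may be arbitrarily large.

### B. Blind Sets

**Definition 2.1.** *A set $Z\subseteq\{1,\dots,n\}$ is a $(q,\Lambda)$-blind set for $(A,W)$ if*

$$\|h_{Z^c}\|_2\le\Lambda\operatorname{dist}(Ah,W)\quad\text{for all $q$-sparse }h.\tag{1}$$

We call $\Lambda$ the noise gain. The vector $h$ may be arbitrarily large on $Z$. If $Q$ is a basis matrix for $W$ and $\delta_q(A)+\kappa_{q,A}(Q)^2<1$, then [1, Lemma 2.3] shows that the empty set is blind.

The next lemma shows that lower bounds on blind sets apply to every decoder.

**Lemma 2.2.** *Fix $\xi>0$. Suppose that a decoder which knows $A$, $W$ and $\xi$ has $\ell_2$ error at most $\Lambda\xi$ outside $Z$ for every signal and noise in the model.*

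1) *If $S_{\min}=0$, then $Z$ is $(2s,\Lambda)$-blind.*
2) *For any $S_{\min}$, and even if the decoder is told $T_t$, the set $Z$ is $(s,\Lambda)$-blind.*

*Proof.* Take $h$ with $\operatorname{dist}(Ah,W)\le2\xi$, and write $h=S^+-S^-$ with $S^\pm$ both $s$-sparse. In case 2, choose $T\supseteq\operatorname{supp}h$ of size $s$, and take $S^\pm=c\mathbf 1_T\pm h/2$ with $c$ large. The measurement $A(S^++S^-)/2$ is consistent with both signals, so $\|h_{Z^c}\|_2\le2\Lambda\xi$. Rescaling $h$ gives (1). ∎

In case 2 the two scenarios can share the same past, and $T$ can be reached by changing one index per frame. So that case also covers recursive decoders under slow support change.

### C. A Rank Isometry Parameter and its Relation with RIC

**Definition 2.3.** *For $r<k\le n$, let*

$$\theta_{k,r,q}(A):=\inf_V\ \frac1{k-r}\sum_{i=r+1}^{k}\sigma_i(A\Pi_V),$$

*where $V$ ranges over the $k$-dimensional subspaces spanned by $q$-sparse vectors.*

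Every vector in such a $V$ is $kq$-sparse. Hence $\theta_{k,r,q}(A)\ge\sqrt{1-\delta_{kq}(A)}$ whenever $\delta_{kq}(A)<1$. Unlike the RIC, $\theta$ allows $A$ to annihilate some vectors of $V$, and so it can be positive with far fewer than $kq$ rows.

## III. Projected Decoders

Let $\hat Q_{(t-1)}$ be the basis matrix available at time $t$, and put $\Phi_{(t)}:=I-\hat Q_{(t-1)}\hat Q_{(t-1)}'$.

**Decoder 1 (projected sparse search).** Output any $s$-sparse $\hat S_t$ with $\|\Phi_{(t)}(M_t-A\hat S_t)\|_2\le\xi$.

**Decoder 2 (projected modified-CS [1], [14]).** Given a support estimate $\hat T_t$ with $|\hat T_t|\le s$, output a minimizer $\hat S_t$ of $\|x_{\hat T_t^c}\|_1$ subject to $\|\Phi_{(t)}(M_t-Ax)\|_2\le\xi$.

**Decoder 3 (batch search, unknown subspace).** Given all the frames, output $s$-sparse vectors $\hat S_t$ and a subspace $\hat W$ with $\dim\hat W\le r/2$ and $\operatorname{dist}(M_t-A\hat S_t,\hat W)\le\xi$ for all $t$.

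Decoder 2 is a convex program. Decoders 1 and 3 are exhaustive searches.

## IV. Performance Guarantees and Lower Bounds

The first result says that a Gaussian matrix has a small blind set for every subspace at once.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $r\ge1$ and $1\le q\le n$. Let $A$ have independent $N(0,1/m)$ entries, with*

$$m\ge(1+3\varepsilon)r+C\varepsilon^{-3}q\log\frac{en}{\varepsilon q}.$$

*Then, with probability at least $1-2e^{-\varepsilon^2m/1024}$,*

1) *$\|Ax\|_2\le2\|x\|_2$ for all $q$-sparse $x$;*
2) *every subspace $W$ with $\dim W\le r$ has a $(q,16\varepsilon^{-2})$-blind set of size at most $(1+\varepsilon)rq$.*

**Corollary 4.2.** *Suppose the conclusions of Theorem 4.1 hold with $q=2s$, and put $\Lambda=16\varepsilon^{-2}$.*

1) *Suppose the ranges of all $\hat Q_{(t)}$ lie in one subspace $W$ of dimension at most $r$, and $\|\Phi_{(t)}\tilde L_t\|_2\le\xi$ for all $t$. Then there is a set $Z$, determined by $A$ and $W$, with $|Z|\le2(1+\varepsilon)rs$ such that, at all times,*

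$$\|(\hat S_t-S_t)_{Z^c}\|_2\le\begin{cases}2\Lambda\xi&\text{for Decoder 1},\\[2pt] 2\Lambda\xi+6\Lambda\|(S_t)_{\hat T_t^c}\|_1/\sqrt s&\text{for Decoder 2}.\end{cases}$$

2) *Suppose all $\tilde L_t$ are within $\xi$ of an unknown subspace of dimension at most $r/2$. Then Decoder 3 has error at most $2\Lambda\xi$ in every frame, outside a single set of at most $2(1+\varepsilon)rs$ coordinates. This set need not be known to the decoder.*

The estimates $\hat Q_{(t)}$ may depend on $A$ and on the data in any way. If $S_{\min}>4\Lambda\xi$, thresholding the output of Decoder 1 at $S_{\min}/2$ identifies $T_t\setminus Z$ exactly among the coordinates outside $Z$.

The extra term for Decoder 2 involves only the entries missed by the support estimate. One can also take $\hat T_t=\emptyset$ and run the corollary with $\lceil s/\eta^2\rceil\le n/2$ in place of $s$. The extra term is then at most $6\Lambda\eta\|S_t\|_2$. We do not know whether a polynomial-time decoder can remove it.

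The next result shows that Theorem 4.1 is close to the limit for any matrix.

**Theorem 4.3.** *Let $A$ be any $m\times n$ matrix, and let $1\le r\le m$.*

1) *There is a subspace $W$ with $\dim W\le r$ for which every $(q,\Lambda)$-blind set has at least $\min(rq,n)$ elements, whatever $\Lambda$ is.*
2) *Suppose $\|Ax\|_2\le2\|x\|_2$ for all $s$-sparse $x$. If some $r$-dimensional subspace has a $(2s,\Lambda)$-blind set of size at most $n/2$, then*

$$m\ge r+\frac{s\log(n/(8s))}{2\log(1+4\Lambda)}.$$

We now turn to the MRI setting $A=B$. Index the coordinates by an abelian group $G$ of order $n$, and let $\Omega$ be any list of $m$ characters of $G$. For real $h$, put

$$\hat h(\chi)=\sum_{l\in G}h_l\overline{\chi(l)},\qquad Ah=m^{-1/2}\big(\hat h(\chi)\big)_{\chi\in\Omega}\in\mathbb C^m\cong\mathbb R^{2m}.$$

This covers Fourier sampling in any dimension, as well as Walsh–Hadamard sampling.

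**Theorem 4.4.** *Let $A$ be as above, with $\Omega$ arbitrary. In each case below there is a translation-invariant subspace $P\subseteq\mathbb R^G$, depending on $\Omega$, with $\dim P\le r$ and the stated property.*

1) *Suppose $G$ has a subgroup of order $s$ and $r\ge4m/s$. Then every coordinate lies in the support of an $s$-sparse $h$ with $Ah\in AP$. Hence the only $(s,\Lambda)$-blind set for $(A,AP)$ is $G$ itself.*
2) *Suppose $G=\mathbb Z_n$, for any $n$, and $1\le r\le2m$. Then every $(s,\Lambda)$-blind set for $(A,AP)$ of size at most $n/2$ has*

$$\Lambda\ge\tfrac1{15}\exp\Big(\frac{rs}{58\,m}\Big).$$

*This remains true if (1) is required only for $h$ supported on $s$ cyclically consecutive coordinates.*

These backgrounds are as dense as possible. Translation invariance gives $\|\Pi_Pe_l\|_2^2=\dim P/n$ for every $l$. With full sampling, the empty set is therefore $(s,\sqrt2)$-blind as long as $rs\le n/2$. The failure in the range $m\ll rs\ll n$ is caused by the undersampling.

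The order $rs$ is correct up to logarithms. By [15], $O(j\log^2(2j)\log n)$ random characters give $\delta_j(A)\le0.05$ with high probability. Take $j=4rs\le n$, and apply Proposition 5.1 below with $k=2r$ and $q=2s$. Every subspace of dimension at most $r$ then has a $(2s,4)$-blind set of size less than $4rs$.

Taking $j=4s\le n$ instead gives a matrix that meets the RIC hypothesis of [1]. If $s$ divides $n$, Theorem 4.4 shows that a background of dimension $O(\log^2(2s)\log n)$ makes every coordinate blind for this matrix.

## V. Proofs

Theorem 4.1 rests on two facts. The first is deterministic: a lower bound on $\theta$ produces blind sets. The second is that a Gaussian matrix has large $\theta$.

For the second fact, a fixed $V$ fails with probability exponentially small in $m(k-r)$, while the family of all $V$ has metric entropy of order $kq\log(en/q)$. When $k-r$ is proportional to $k$, the factor $k$ cancels. The entropy bound needs care, because the sparse vectors spanning $V$ can be arbitrarily ill-conditioned.

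### A. From Rank Isometry to Blind Sets

**Proposition 5.1.** *Let $r<k\le n$, and suppose $\theta:=\theta_{k,r,q}(A)>0$. Then every $W$ with $\dim W\le r$ has a $(q,\Lambda)$-blind set of size at most $(k-1)q$, with $\Lambda=\dfrac{k}{(k-r)\theta}$.*

*Proof.* Put $\Psi=(I-\Pi_W)A$, so that $\|\Psi h\|_2=\operatorname{dist}(Ah,W)$. Let $V$ be any subspace as in Definition 2.3. The matrix $A\Pi_V-\Psi\Pi_V$ has rank at most $r$, so Weyl's inequality gives $\sigma_i(\Psi\Pi_V)\ge\sigma_{i+r}(A\Pi_V)$. Therefore

$$\|\Psi\Pi_V\|_*\ge(k-r)\theta.\tag{2}$$

Fix $\tau>0$, and let

$$K_\tau=\{h:\ h\text{ is $q$-sparse},\ \|\Psi h\|_2+\tau\|h\|_2\le1\}.$$

This set is compact and spans $\mathbb R^n$. Choose $x_1,\dots,x_{k-1}\in K_\tau$ whose parallelepiped has maximal $(k-1)$-dimensional volume. This volume is positive. Let $V_\tau$ be their span, and let $Z_\tau$ be the union of their supports.

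Take any $x_k\in K_\tau$ with $D:=\operatorname{dist}(x_k,V_\tau)>0$. Let $V=\operatorname{span}(x_1,\dots,x_k)$, and let $y_1,\dots,y_k\in V$ be the dual basis. By maximality,

$$\|y_j\|_2=\frac{\operatorname{vol}(x_i:i\ne j)}{\operatorname{vol}(x_1,\dots,x_k)}\le\frac{\operatorname{vol}(x_1,\dots,x_{k-1})}{\operatorname{vol}(x_1,\dots,x_k)}=\frac1D.$$

Since $\Pi_V=\sum_jx_jy_j'$, we obtain

$$\|\Psi\Pi_V\|_*\le\sum_{j=1}^k\|\Psi x_j\|_2\|y_j\|_2\le\frac kD.$$

Together with (2), this gives $D\le\Lambda$. By homogeneity, every $q$-sparse $h$ satisfies

$$\|h_{Z_\tau^c}\|_2\le\operatorname{dist}(h,V_\tau)\le\Lambda\big(\|\Psi h\|_2+\tau\|h\|_2\big).$$

There are finitely many possible sets $Z_\tau$, so one of them occurs along a sequence $\tau\to0$. That set satisfies (1). ∎

For $A=I$ we have $\theta=1$. Taking $k=2r\le n$ gives a $(q,2)$-blind set with fewer than $2rq$ elements, as claimed in the introduction.

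### B. Covering the Spans of Sparse Vectors

We use Warren's theorem [11]: $N$ real polynomials of degree at most $D$ in $p\le N$ variables realize at most $(4eDN/p)^p$ sign vectors in $\{\pm1\}^N$.

**Lemma 5.2.** *Fix index sets $J_1,\dots,J_k$ of size $q$, and let $0<\eta\le1$. Let $\mathcal V$ be the family of $k$-dimensional subspaces $\operatorname{span}(x_1,\dots,x_k)$ with $\operatorname{supp}x_j\subseteq J_j$. In the metric $\|\Pi_V-\Pi_{V'}\|_F$, the family $\mathcal V$ contains an $\eta$-net with at most $(14k/\eta)^{4kq}$ elements.*

*Proof.* Let $V_1,\dots,V_R$ be a maximal $\eta$-separated subset of $\mathcal V$. It is an $\eta$-net. Put $p=kq$ and $u=(\log R)/p$. If $u<1$ we are done, so assume $u\ge1$.

All the projectors have Frobenius norm $\sqrt k$, so any two of them make an angle of at least $\eta/\sqrt k$. For a standard Gaussian $n\times n$ matrix $Y$, the numbers $\langle Y,\Pi_{V_a}\rangle$ and $\langle Y,\Pi_{V_b}\rangle$ therefore have opposite signs with probability at least $\eta/(\pi\sqrt k)$.

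Take independent copies $Y_1,\dots,Y_N$, where

$$N=\big\lceil2\pi\sqrt k\,(\log R)/\eta\big\rceil,\qquad\text{so that}\qquad p\le N\le8\sqrt k\,pu/\eta.$$

The probability that some pair is separated by none of the $Y_i$ is at most $\binom R2R^{-2}<1$. Hence we can fix $Y_1,\dots,Y_N$ so that the $R$ vectors $(\operatorname{sign}\langle Y_i,\Pi_{V_a}\rangle)_{i\le N}$ are distinct and have no zero entry.

For $X=[x_1,\dots,x_k]$ spanning $V$,

$$\Pi_V=\frac{X\operatorname{adj}(X'X)X'}{\det(X'X)},$$

and the denominator is positive. So each sign is that of a polynomial of degree at most $2k$ in the $p$ free entries of $X$. Warren's theorem gives $R\le(8ekN/p)^p$, and hence

$$e^u\le64e\,k^{3/2}u/\eta.$$

Since $u\le e^{u/2}$, it follows that $e^u\le(174k^{3/2}/\eta)^2\le(14k/\eta)^4$. ∎

### C. Gaussian Matrices

We use two standard facts [16, Theorem 5.32 and Proposition 5.34].

- An $m\times k$ matrix with independent $N(0,1/m)$ entries and $k\le m$ satisfies $1-\sqrt{k/m}\le\mathbf E\sigma_k\le\mathbf E\sigma_1\le1+\sqrt{k/m}$.
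- A function of such a matrix that is $b$-Lipschitz in the Frobenius norm deviates from its mean by more than $v$, in a given direction, with probability at most $e^{-mv^2/(2b^2)}$.

Let $\mathcal E$ be the event that $\|A_T\|_2\le2$ for all $|T|\le q$. If $m\ge16q\log(en/q)$, these facts give

$$\mathbf P(\mathcal E^c)\le\binom nqe^{-m/8}\le e^{-m/16}.\tag{3}$$

**Lemma 5.3.** *Let $r<k\le m$, $q\le n$, $(k-1)q<n$ and $0<\gamma\le1$. Put $d=k-r$, and suppose*

$$m\ge400\,\gamma^{-2}\,\frac kd\,q\log\frac{en}{\gamma q}.$$

*Then, with probability at least $1-2e^{-\gamma^2m/16}$, the event $\mathcal E$ holds and $\theta_{k,r,q}(A)\ge1-\sqrt{k/m}-\gamma$.*

*Proof.* Put $f(X)=\sum_{i=r+1}^k\sigma_i(X)$. Mirsky's inequality states that $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$. By Cauchy–Schwarz, $f$ is therefore $\sqrt d$-Lipschitz.

Fix a $k$-dimensional subspace $V$ with basis matrix $U$. Then $f(A\Pi_V)=f(AU)$, and $AU$ is an $m\times k$ Gaussian matrix. Thus $\mathbf Ef(AU)\ge d(1-\sqrt{k/m})$, and

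$$\mathbf P\Big(f(A\Pi_V)<d\big(1-\sqrt{k/m}-\gamma/2\big)\Big)\le e^{-md\gamma^2/8}.\tag{4}$$

Apply Lemma 5.2 with $\eta=\gamma/(4\sqrt k)$ to every choice of $J_1,\dots,J_k$. The assumptions give $k\le2n/q$. The logarithm of the total number of net points is therefore at most

$$kq\log\frac{en}q+4kq\log\frac{56k^{3/2}}\gamma\le22\,kq\log\frac{en}{\gamma q}\le\frac{md\gamma^2}{16}.$$

By (3), (4) and a union bound, with the stated probability $\mathcal E$ holds and the event in (4) occurs at no net point.

Now let $V$ be any subspace as in Definition 2.3. It belongs to the family $\mathcal V$ of some $J_1,\dots,J_k$. Let $V_0$ be a net point of that family within distance $\eta$. Both subspaces are supported on $J=\bigcup_jJ_j$. Splitting $J$ into at most $k$ disjoint sets of size at most $q$ shows that $\|A_J\|_2^2\le4k$ on $\mathcal E$. Hence

$$|f(A\Pi_V)-f(A\Pi_{V_0})|\le\sqrt d\cdot2\sqrt k\cdot\eta\le d\gamma/2.$$

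It follows that $f(A\Pi_V)\ge d(1-\sqrt{k/m}-\gamma)$. ∎

*Proof of Theorem 4.1.* Let $k=\lfloor(1+\varepsilon)r\rfloor+1$, so that $(k-1)q\le(1+\varepsilon)rq$. If $(k-1)q\ge n$, take $Z$ to be all the coordinates and use (3).

Otherwise, put $d=k-r$. Then $d>\varepsilon r$, so $k/d\le2/\varepsilon$. Since $m\ge(1+3\varepsilon)r+2$ and $k\le(1+\varepsilon)r+1$,

$$\frac km\le\frac{1+\varepsilon}{1+3\varepsilon}\le1-\frac\varepsilon2.$$

Thus $1-\sqrt{k/m}\ge\varepsilon/4$. For $C$ large enough, Lemma 5.3 applies with $\gamma=\varepsilon/8$ and gives $\theta_{k,r,q}(A)\ge\varepsilon/8$. Proposition 5.1 then gives noise gain at most $(2/\varepsilon)(8/\varepsilon)=16\varepsilon^{-2}$. ∎

*Proof of Corollary 4.2.* Write $h=\hat S_t-S_t$. In part 1, let $Z$ be the blind set of $W$. The true signal is feasible for both decoders, so

$$\operatorname{dist}(Ah,W)\le\|\Phi_{(t)}Ah\|_2\le2\xi.$$

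For Decoder 1, $h$ is $2s$-sparse and (1) applies.

For Decoder 2, put $\rho=\|(S_t)_{\hat T_t^c}\|_1$. Optimality gives $\|h_{\hat T_t^c}\|_1\le2\rho$. Split $\hat T_t^c$ into blocks $I_1,I_2,\dots$ of size $s$ (the last may be smaller), in decreasing order of $|h_i|$. Then

$$\sum_{j\ge2}\|h_{I_j}\|_2\le\frac{2\rho}{\sqrt s}.$$

The vector $h_0=h_{\hat T_t\cup I_1}$ is $2s$-sparse and satisfies $\operatorname{dist}(Ah_0,W)\le2\xi+4\rho/\sqrt s$. Apply (1) to $h_0$, add the remaining blocks, and use $\Lambda\ge1$.

In part 2, let $W_0$ be the unknown subspace. In every frame, $h$ is $2s$-sparse and $\operatorname{dist}(Ah,W_0+\hat W)\le2\xi$. Use the blind set of $W_0+\hat W$, which has dimension at most $r$. ∎

### D. Lower Bounds for All Matrices

*Proof of Theorem 4.3.* For part 1, split $\min(rq,n)$ coordinates into at most $r$ sets $I_j$ of size at most $q$. Let $W=\operatorname{span}_j(A\mathbf 1_{I_j})$. Applying (1) to $\mathbf 1_{I_j}$ forces $I_j\subseteq Z$.

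Part 2 is the usual packing argument, applied outside $Z$. We may assume $n>8s$. By [17, Lemma 10.12], the set $Z^c$ contains $R\ge(n/(8s))^{s/2}$ subsets $I_a$ of size $s$ whose pairwise intersections have size less than $s/2$. The unit vectors $\mathbf 1_{I_a}/\sqrt s$ are at mutual distance greater than $1$.

By (1), their images under $(I-\Pi_W)A$ are $1/\Lambda$-separated. These images lie in a ball of radius $2$ in a space of dimension $m-r$. Comparing volumes gives $R\le(1+4\Lambda)^{m-r}$. ∎

### E. Lower Bounds for Fourier Matrices

*Proof of Theorem 4.4.* Call a sublist $\Omega_0$ of $\Omega$ *closed* if it contains every entry of $\Omega$ that equals one of its members or the conjugate of one. Let $P$ be the real span of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ for $\chi\in\Omega_0$. This subspace is translation invariant, and $\dim P\le2|\Omega_0|$.

The projection $\Pi_Ph$ keeps the Fourier coefficients of $h$ on $\Omega_0\cup\overline{\Omega_0}$ and removes all others. For closed $\Omega_0$, therefore,

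$$\operatorname{dist}(Ah,AP)^2\le\|A(h-\Pi_Ph)\|_2^2=\frac1m\sum_{\chi\in\Omega\setminus\Omega_0}|\hat h(\chi)|^2.\tag{5}$$

*Part 1.* Let $H$ be a subgroup of order $s$. For a character $\psi$ of $H$, let $\Omega_0$ consist of the $\chi\in\Omega$ whose restriction to $H$ is $\psi$ or $\bar\psi$. This sublist is closed. Averaging over the $s$ characters $\psi$ gives one with $|\Omega_0|\le2m/s$, so that $\dim P\le r$.

Given $l\in G$, put $h_{l+g}=\operatorname{Re}\psi(g)$ for $g\in H$, and let $h$ vanish elsewhere. Then $h$ is $s$-sparse and $h_l=1$. By orthogonality of the characters of $H$, $\hat h$ vanishes on $\Omega\setminus\Omega_0$. So (5) gives $Ah\in AP$.

*Part 2.* Identify the characters with angles $\alpha\in(2\pi/n)\mathbb Z$, and measure angles modulo $2\pi$. Put

$$\varphi=\frac r{4m}\le\frac12,\qquad\ell=\Big\lceil\frac{14}\varphi\Big\rceil,\qquad p=\Big\lfloor\frac s\ell\Big\rfloor.$$

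Then $14\le\ell\varphi\le14.5$. Define a window $g\in\mathbb R^s$ by

$$F(\alpha):=\sum_{j=0}^{s-1}g_je^{-ij\alpha}=D(\alpha)^p,\qquad D(\alpha)=\sum_{j=0}^{\ell-1}e^{-ij\alpha}.$$

Let $\mu$ be the fraction of $\int_{-\pi}^\pi|F|^2$ contributed by $|\alpha|\ge\varphi$. We have $|D(\alpha)|\le\pi/|\alpha|$ on $[-\pi,\pi]$, and $|D(\alpha)|\ge2\ell/\pi$ for $|\alpha|\le\pi/\ell$. For $p\ge1$ this gives

$$\mu\le\frac{\varphi(\pi/\varphi)^{2p}}{(\pi/\ell)(2\ell/\pi)^{2p}}=\frac{\ell\varphi}\pi\Big(\frac{\pi^2}{2\ell\varphi}\Big)^{2p}\le5e^{-2p}.$$

The bound $\mu\le5e^{-2p}$ is trivial for $p=0$. Since $p\ge rs/(58m)-1$,

$$\mu\le37\,e^{-rs/(29m)}.\tag{6}$$

Choose $\beta$ uniformly on the circle. Let $\Omega_0$ consist of the $\alpha\in\Omega$ at distance less than $\varphi$ from $\beta$ or from $-\beta$. This sublist is closed, and $\mathbf E|\Omega_0|\le2\varphi m/\pi$. Put

$$E_\beta=\frac1{2m}\sum_{\alpha\in\Omega\setminus\Omega_0}\Big(|F(\alpha-\beta)|^2+|F(-\alpha-\beta)|^2\Big).$$

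Every argument of $F$ in this sum is at distance at least $\varphi$ from $0$. Parseval's identity therefore gives $\mathbf EE_\beta\le\mu\|g\|_2^2$. By Markov's inequality, some $\beta$ satisfies both

$$|\Omega_0|\le6\varphi m/\pi\qquad\text{and}\qquad E_\beta\le3\mu\|g\|_2^2.$$

Fix this $\beta$. Then $\dim P\le3r/\pi\le r$.

Let $w_j=g_je^{i\beta j}$ for $0\le j<s$, with $w_j=0$ elsewhere, so that $\hat w(\alpha)=F(\alpha-\beta)$. Let $h^{(1)}$ and $h^{(2)}$ be the real and imaginary parts of a cyclic shift of $w$. Both are supported on $s$ consecutive coordinates, and

$$|\hat h^{(1)}(\alpha)|^2+|\hat h^{(2)}(\alpha)|^2=\tfrac12\big(|\hat w(\alpha)|^2+|\hat w(-\alpha)|^2\big).$$

By (1) and (5),

$$\|h^{(1)}_{Z^c}\|_2^2+\|h^{(2)}_{Z^c}\|_2^2\le\Lambda^2E_\beta\le3\mu\Lambda^2\|g\|_2^2.$$

The average of the left side over the $n$ shifts is $(1-|Z|/n)\|g\|_2^2\ge\|g\|_2^2/2$. With (6), this gives $\Lambda^2\ge e^{rs/(29m)}/222$, which proves the claim. ∎
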